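# Optimal-Time Conditional Quantile Matching Through Noise Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional quantile matching (Zhang et al., 2026) transfers $K$ source generators to a target domain by minimizing the continuous ranked probability score (CRPS) over $\ell_1$-bounded linear combinations of their independent draws. The objective is non-convex, and its statistical guarantee presumes a near-global minimizer. We ask how much computation that guarantee costs. Under the Gap Exponential Time Hypothesis, finding a coefficient vector with excess CRPS $\epsilon$ takes time $K^{\Theta(\epsilon^{-2})}$, even with zero transfer bias. Much of this cost comes from applying one vector to both the source means and the source noises. With two separate vectors, we compete with the best combination in time $K^{O(\epsilon^{-1})}$ for arbitrary bounded sources, and in time $K^{O(\epsilon^{-2/3})}$ when the source variances are bounded below. The method needs $O(\epsilon^{-2}\log K)$ target observations and allows any bounded target. It rests on a sparsification theorem for independent sums that replaces Maurey's $h^{-1/2}$ error for $h$ terms by $h^{-1}$ or $h^{-3/2}$. Among statistical query algorithms with arbitrary outputs, the exponent $2/3$ is optimal, and the exponent $1$ is optimal up to a logarithmic factor at polynomial tolerance.

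## 1 Introduction

When labeled target data are scarce, one can fit a conditional generator in each related domain and use the target sample only to combine them. Zhang et al. (2026) propose such a method, called TLCQM. Given independent source draws $Z_1(x),\dots,Z_K(x)$, it models the target response by

$$\beta_0+\sum_{k=1}^K\beta_kZ_k(x),\tag{1}$$

and selects $\beta$ from an $\ell_1$ ball by minimizing the empirical CRPS. Their Theorem 3.5 shows that the fitted model competes with the best model of the form (1), up to sampling errors and an optimization error $\epsilon_{\rm opt}$. The objective is a difference of convex functions. They minimize it by local search with restarts, which gives no bound on $\epsilon_{\rm opt}$.

This leaves a basic question: **how long does it take to compete with the best combination when there are many sources?** A grid search is exponential in $K$. Maurey's empirical method (Pisier, 1981) reaches excess CRPS $\epsilon$ in time $K^{O(\epsilon^{-2})}$, and we know of no better published guarantee for this objective.

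The answer depends on a feature of (1): the coefficient $\beta_k$ multiplies both the mean and the noise of source $k$. We call such a model *tied*. An *untied* model has separate coefficients for the two. Table 1 shows that untying changes the running time in the exponent.

| Output | Variances bounded below | No variance bound | Basis of lower bound |
|---|---|---|---|
| Tied model in the $\ell_1$ ball | $K^{\Theta(\epsilon^{-2})}$ | $K^{\Theta(\epsilon^{-2})}$ | Gap-ETH |
| Any model (untied ones suffice) | $K^{\Theta(\epsilon^{-2/3})}$ | $K^{\widetilde\Theta(\epsilon^{-1})}$ | Statistical queries |

*Table 1: Time needed to come within $\epsilon$ of the best tied model, for large $K$. The $\widetilde\Theta$ hides a factor $\sqrt{\log(1/\epsilon)}$ and refers to queries whose tolerance is polynomial in $\epsilon$.*

Our contributions are the following.

1. **Methodology:** Section 2 gives a calibration procedure that enumerates sparse noise coefficients and fits dense mean coefficients by linear programming.
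2. **Upper bounds:** Section 3.3 shows that the noise of any combination can be replaced by that of $O(h)$ sources at CRPS cost $O\big(1/(h\sqrt{1+h\sigma^2})\big)$, where $\sigma^2$ bounds the source variances from below. One replacement serves all covariates.
3. **Lower bounds:** Section 3.2 shows that Maurey's exponent cannot be improved for tied models. Section 3.4 shows that our sparsification rate is sharp, and gives a statistical query lower bound that holds for every form of output.

Related work is reviewed in Appendix A, and all proofs are in Appendix B.

### 1.1 Notation

The letters $C,c>0$ denote absolute constants that may change between lines, and $a\lesssim b$ means $a\le Cb$. We write $[s]=\{1,\dots,s\}$ and let $\|\gamma\|_0$ count the nonzero entries of $\gamma$. A random variable $W$ has characteristic function $\phi_W$ and symmetrization $\widetilde W=W-W'$, where $W'$ is an independent copy. Throughout, $K\ge2$, $\delta\in(0,1)$, and $h$ is a positive integer.

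## 2 Proposed Framework

Section 2.1 defines the untied models. Section 2.2 describes a rounding scheme for their noise coefficients and the algorithm that it justifies.

### 2.1 Tied and Untied Calibration

We treat the fitted generators as fixed samplers. Put $Z_0\equiv1$ and

$$Z(x)=(Z_0,Z_1(x),\dots,Z_K(x))^T,\qquad \mu(x)=\mathbb EZ(x),\qquad \xi(x)=Z(x)-\mu(x).$$

For $b,\gamma\in\mathbb R^{K+1}$, let $G_{b,\gamma}(\cdot|x)$ be the distribution function of

$$b^T\mu(x)+\gamma^T\xi(x).\tag{2}$$

The entry $\gamma_0$ plays no role because $\xi_0=0$. The tied model (1) is $G_\beta:=G_{\beta,\beta}$.

Let $(X,Y)$ be a target observation with conditional distribution function $F(\cdot|x)$. For independent $W,W'\sim G$,

$$\mathrm{CRPS}(G,y)=\mathbb E|W-y|-\tfrac12\mathbb E|W-W'|.\tag{3}$$

Write $\mathcal C(G)=\mathbb E\,\mathrm{CRPS}(G(\cdot|X),Y)$. As in Zhang et al. (2026), the error of a conditional model $G$ is

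$$\Delta(G):=\mathcal C(G)-\mathcal C(F)=\mathbb E\int_{\mathbb R}\big[G(y|X)-F(y|X)\big]^2dy.$$

With $\Theta=\{\beta\in\mathbb R^{K+1}:\|\beta\|_1\le1\}$, the *transfer bias* and its untied version are

$$\Delta_*=\min_{\beta\in\Theta}\Delta(G_\beta),\qquad \Delta_{**}=\min_{b,\gamma\in\Theta}\Delta(G_{b,\gamma})\le\Delta_*.$$

### 2.2 Sparse Noise via Three-Moment Rounding

For fixed $\gamma$, the second term of (3) does not depend on $b$, so the score is convex in $b$. Only $\gamma$ has to be enumerated, and the following rounding shows that it can be taken sparse.

Fix $\beta\in\Theta$ and set $\gamma_0=0$. If at most $h$ of $\beta_1,\dots,\beta_K$ are nonzero, keep them all. Otherwise choose $\tau>0$ with

$$\sum_{k=1}^K\min\{1,\beta_k^2/\tau^2\}=h.\tag{4}$$

Since $\min\{1,u^2\}\le|u|$, we have $\tau\le1/h$. Set $\gamma_k=\beta_k$ when $|\beta_k|\ge\tau$. For every other $k$, put $u_k=\beta_k/\tau$ and independently draw

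$$\gamma_k=\begin{cases}+\tau&\text{with probability }u_k^2(1+u_k)/2,\\ -\tau&\text{with probability }u_k^2(1-u_k)/2,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

Then $\mathbb E\|\gamma\|_0\le h$, and for $k\ge1$ we have $\mathbb E\gamma_k^2=\beta_k^2$ and $\mathbb E\gamma_k^3=\beta_k^3$. Because $\xi_k$ is centered, $\gamma_k\xi_k$ and $\beta_k\xi_k$ share their first three moments. In general $\mathbb E\gamma_k\ne\beta_k$, so this rounding would distort the mean of a tied model.

The algorithm searches the finite set

$$\Gamma_h=\big\{\gamma\in(h^{-3}\mathbb Z)^{K+1}:\ \gamma_0=0,\ \|\gamma\|_0\le3h,\ \|\gamma\|_1\le4\big\}.$$

> **Algorithm 1: Untied Conditional Quantile Matching**
>
> **Input:** Target data $(X_i,Y_i)_{i=1}^n$, the $K$ generators, and an integer $h\le K$.
>
> **Step 1:** At each $X_i$, draw two independent copies $Z^{(i)},Z'^{(i)}$ of $Z(X_i)$. Let $\bar Z^{(i)}$ be the average of $h^3$ further copies.
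>
> **Step 2:** For each $\gamma\in\Gamma_h$, use linear programming to minimize over $b\in\Theta$
> $$\widehat{\mathcal C}(b,\gamma)=\frac1n\sum_{i=1}^n\Big\{\big|Y_i-b^T\bar Z^{(i)}-\gamma^T(Z^{(i)}-\bar Z^{(i)})\big|-\tfrac12\big|\gamma^T(Z^{(i)}-Z'^{(i)})\big|\Big\}.$$
>
> **Output:** $\widehat G=G_{\hat b,\hat\gamma}$, where $(\hat b,\hat\gamma)$ is the best pair found.

**Remark 1.** Untying can also reduce the bias. In the main simulation of Zhang et al. (2026, Section 4.1), the target mean is an affine function of the first source mean with slope $1/3$, while the two noises have the same law. No tied vector reproduces both features, but an untied pair does.

## 3 Theoretical Analysis

We compare the accuracy that tied, untied and unrestricted procedures can reach in time $K^{O(h)}$. A draw from a generator or from the target costs one unit of time.

### 3.1 Assumptions

**Assumption 1 (Boundedness and noise level).** The target observations are i.i.d., and $|Y|\le1$. Given the covariate, the source draws are independent of one another and of the target response. For some $\sigma\in[0,1]$, all $x$ and all $k\in[K]$,

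$$|Z_k(x)|\le1,\qquad \operatorname{Var}Z_k(x)\ge\sigma^2.$$

Assumption 1 is in force throughout. The choice $\sigma=0$ imposes no variance condition, and nothing relates the target to the sources. The next assumption is used only in Theorem 1(b).

**Assumption 2 (Gap-ETH).** There are constants $D$ and $\alpha>0$ with the following property. Consider 3-CNF formulas with $L$ clauses, in which each variable occurs at most $D$ times. No bounded-error randomized algorithm running in time $O(2^{\alpha L})$ distinguishes satisfiable formulas from those for which every assignment violates at least $\alpha L$ clauses.

This is the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017), in the bounded-occurrence form used by Manurangsi (2020).

### 3.2 Cost of Tied Calibration

**Theorem 1.**

(a) *In time $K^{O(h)}n$, one can find $\hat\beta\in\Theta$ such that, with probability at least $1-\delta$,*
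$$\Delta(G_{\hat\beta})-\Delta_*\lesssim\frac1{\sqrt h}+\sqrt{\frac{\log(K/\delta)}n}.$$

(b) *Under Assumption 2, there is $c_0=c_0(D,\alpha)>0$ such that the following holds for every fixed $h$. No randomized algorithm running in time $O(K^h)$ finds, with probability at least $2/3$ on every instance, a vector $\hat\beta\in\Theta$ with*
$$\Delta(G_{\hat\beta})-\Delta_*\le\frac{c_0}{\sqrt h}.$$
*This remains true if $\Delta_*=0$ and all source noises are uniform on $\{-\frac12,\frac12\}$.*

Part (a) is the standard Maurey argument and serves as our baseline. Part (b) also applies to the empirical TLCQM problem, since $O(h\log K)$ observations make its objective uniformly accurate to order $h^{-1/2}$. Guaranteeing an optimization error $\epsilon_{\rm opt}$ therefore requires time $K^{\Omega(\epsilon_{\rm opt}^{-2})}$. The proof is in Appendix B.2.

### 3.3 Excess CRPS Under Untied Calibration

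Define

$$r(h,\sigma)=\frac1{h\sqrt{1+h\sigma^2}}.$$

**Theorem 2 (Noise sparsification).** *Let $b,\beta\in\Theta$, and let $\gamma$ be the rounding of $\beta$ from Section 2.2. For all $x$ and $y$,*

$$\Big|\mathbb E_\gamma\,\mathrm{CRPS}\big(G_{b,\gamma}(\cdot|x),y\big)-\mathrm{CRPS}\big(G_{b,\beta}(\cdot|x),y\big)\Big|\le C\,r(h,\sigma).\tag{6}$$

*Consequently,*

$$\min_{\gamma\in\Gamma_h}\Delta(G_{b,\gamma})\le\Delta(G_{b,\beta})+C\,r(h,\sigma).\tag{7}$$

The factor $1/h$ bounds the size of the rounded coefficients. The factor $(1+h\sigma^2)^{-1/2}$ comes from anti-concentration: the score is sensitive to the rounding mainly when the sum lands near the kink of the absolute value. The proof is in Appendix B.3.

**Theorem 3.** *Algorithm 1 runs in time $K^{O(h)}\operatorname{poly}(n)$. With probability at least $1-\delta$,*

$$\Delta(\widehat G)\le\underbrace{\Delta_{**}}_{\textbf{Transfer bias}}+\underbrace{\frac{C}{h\sqrt{1+h\sigma^2}}}_{\textbf{Computational error}}+\underbrace{C\sqrt{\frac{\log(K/\delta)}n}}_{\textbf{Statistical error}}.$$

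The proof is in Appendix B.4. We comment on each term.

- **Transfer bias:** It enters with constant one and is at most the bias $\Delta_*$ of TLCQM.
- **Computational error:** It is at most $\epsilon$ once $h$ is a large enough multiple of $\min\{\epsilon^{-1},(\sigma\epsilon)^{-2/3}\}$. The algorithm does not use the value of $\sigma$.
- **Statistical error:** It has the same order as in Theorem 1(a), so the speedup needs no additional target data.

The fitted mean $\hat b^T\mu(x)$ can be used as a pseudo-label, as in TLCQM. Both $F$ and $\widehat G$ are supported in $[-9,9]$, so the Cauchy–Schwarz inequality gives $\mathbb E\{\hat b^T\mu(X)-\mathbb E[Y|X]\}^2\le18\,\Delta(\widehat G)$.

### 3.4 Optimality of the Untied Rate

A *statistical query* of tolerance $\zeta$ submits a function $\varphi(x,y)\in[-1,1]$ and receives a number within $\zeta$ of $\mathbb E\varphi(X,Y)$ (Kearns, 1998). Averaging over $n$ observations corresponds to $\zeta\approx n^{-1/2}$. We let the algorithm know the sources and the covariate law, compute without limit between queries, and output any conditional distribution.

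**Theorem 4.** *Let $\sigma\in[0,\frac12]$ and $K\ge Ch^2$.*

(a) *Let $K^{-h}\le\zeta\le\frac14$. For every randomized algorithm that makes at most $K^h$ queries of tolerance $\zeta$, there are an instance satisfying Assumption 1 and valid query answers such that, with probability at least $3/4$, its output obeys*
$$\Delta(\widehat G)-\Delta_*\ge\frac{c}{h\sqrt{\min\{h,\ \log(1/\zeta)+h\sigma^2\}}}.$$

(b) *There is an instance satisfying Assumption 1 on which $\Delta(G_{b,\gamma})-\Delta_*\ge c\,r(h,\sigma)$ for all $b,\gamma\in\mathbb R^{K+1}$ with $\|\gamma\|_0\le3h$.*

The proof is in Appendix B.5. Part (b) shows that (7) is sharp in both $h$ and $\sigma$.

To compare part (a) with our upper bound, note that the search over $\Gamma_h$ can itself be run with statistical queries. Each coordinate of a subgradient of $b\mapsto\mathcal C(G_{b,\gamma})$ is a query. Mirror descent therefore minimizes this function to accuracy $O(h^{-2})$ with $\operatorname{poly}(K)$ queries of any tolerance $\zeta\le h^{-2}$ (Feldman et al., 2017). By (7), $K^{O(h)}$ queries achieve excess $O(r(h,\sigma))$.

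- **Variances bounded below:** For fixed $\sigma\in(0,\frac12]$, the bounds match at $h^{-3/2}$, with no logarithmic gap. This holds even at tolerance $K^{-h}$, so abundant target data do not help.
- **General sources:** The bounds match whenever $h\sigma^2\ge\log(1/\zeta)$. They always agree within a factor $O(\sqrt{\log(1/\zeta)})$.

## 4 Discussion

The mean and the noise of a combination of generators call for different treatment. The mean is hard to sparsify, but fitting it is convex. Fitting the noise is non-convex, but the noise is easy to sparsify. A tied model inherits both difficulties, which explains the gap between the two rows of Table 1.

These are worst-case results for large $K$. With a handful of sources a grid search is feasible, and we report no experiments. Three questions remain open:

1. Is the factor $\sqrt{\log(1/\zeta)}$ in Theorem 4(a) necessary when $\sigma=0$?
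2. Does Theorem 1(b) persist if the output may lie in a larger $\ell_1$ ball than the comparator? Our reduction uses the common radius.
3. Do uniformly smooth source densities permit a faster algorithm? The sources in Theorem 4 are lattice-valued.

## References

- D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.
- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- C. Daskalakis, I. Diakonikolas, and R. Servedio. Learning Poisson binomial distributions. *STOC*, 2012.
- C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields*, 2015.
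- A. De, P. Long, and R. Servedio. Learning sums of independent random variables with sparse collective support. *FOCS*, 2018.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- C. Dombry and A. Zaoui. Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. *NeurIPS*, 2024.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- T. Gneiting, A. Raftery, A. Westveld, and T. Goldman. Calibrated probabilistic forecasting using ensemble model output statistics and minimum CRPS estimation. *Mon. Weather Rev.*, 2005.
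- S. Gong, B. He, and X. Zhang. Optimal mixture-of-experts model averaging for conditional generative models. arXiv:2607.04360, 2026.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. arXiv:1002.3970, 2010.
- P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020. arXiv:1910.11850.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- D. Micciancio and C. Peikert. Hardness of SIS and LWE with small parameters. *CRYPTO*, 2013.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 2007.
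- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Y. Zhang, S. Wilkins-Reeves, W. Lee, and A. Hofleitner. Transfer learning through conditional quantile matching. arXiv:2602.02358, 2026.

## Appendix A: Other Related Work

**Combining generators:** Dombry and Zaoui (2024) and Gong et al. (2026) aggregate predictive distributions by mixing them. With constant weights, this leads to a convex quadratic program. Model (1) convolves the distributions instead, which is the source of its non-convexity. Separate mean and spread parameters are standard in forecast post-processing (Gneiting et al., 2005). Our contribution is to determine their effect on computation.

**Sparsifying sums:** Enumerating Maurey approximations is a familiar algorithmic device (Barman, 2015). Daskalakis and Papadimitriou (2015) use moment matching to cover sums of indicators, and Daskalakis et al. (2012) and De et al. (2018) study the learning of weighted sums. Those works treat a single distribution. Here the summands change arbitrarily with $x$, and one coefficient vector must serve every $x$.

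Several ingredients of Theorem 2 are known: sampling in proportion to squared entries (Achlioptas and McSherry, 2007), separating large and small weights (Servedio, 2007), and the anti-concentration argument of Esseen (1968). Klartag and Sodin (2010) study the related roles of third moments and lattice structure in normal approximation. To our knowledge, Theorem 2 itself is new.

**Lower bounds:** Theorem 1(b) starts from the usual grouping of clauses in Gap-ETH reductions (see Manurangsi, 2020). Its additional step uses the variance of the target to force an integral solution. Theorem 4 uses the correlation argument of Blum et al. (1994). Its construction is inspired by moment-matched lattice distributions (Diakonikolas et al., 2017) and by convolutions of discrete Gaussians on cosets (Micciancio and Peikert, 2013).

## Appendix B: Proofs

### B.1 Standard Identities and a Deviation Bound

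For bounded random variables $U,V$ with distribution functions $F_U,F_V$,

$$\mathbb E|U|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\phi_U(t)}{t^2}dt,\qquad \int_{\mathbb R}(F_U-F_V)^2=\frac1\pi\int_0^\infty\frac{|\phi_U(t)-\phi_V(t)|^2}{t^2}dt.\tag{8}$$

If $(Y_i,W_i)\in[-1,1]\times[-2,2]^p$ are i.i.d., then with probability at least $1-\delta$,

$$\sup_{\|\vartheta\|_1\le5}\Big|\frac1n\sum_{i=1}^n|Y_i-\vartheta^TW_i|-\mathbb E|Y_1-\vartheta^TW_1|\Big|\lesssim\sqrt{\frac{\log(2p/\delta)}n}.\tag{9}$$

This is the Rademacher bound for Lipschitz losses over an $\ell_1$ ball (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

### B.2 Proof of Theorem 1

**Part (a).** Let $\beta$ attain $\Delta_*$. Let $\beta'$ be the average of $h$ i.i.d. vectors in $\{0,\pm e_0,\dots,\pm e_K\}$ with mean $\beta$. Then $\mathbb E|(\beta'-\beta)^Tz|\le\|z\|_\infty/\sqrt h$ for every fixed $z$. By (3),

$$\mathbb E\Delta(G_{\beta'})\le\Delta_*+2/\sqrt h.$$

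There are at most $(2K+3)^h$ such averages, all in $\Theta$. Among them, minimize the unbiased estimate

$$\frac1n\sum_i\Big\{|Y_i-\beta'^TZ^{(i)}|-\tfrac12|\beta'^T(Z^{(i)}-Z'^{(i)})|\Big\}$$

of $\mathcal C(G_{\beta'})$. Applying (9) to both terms proves (a).

**Part (b).** We turn a formula from Assumption 2 into a calibration instance and decode an assignment from any accurate $\beta$.

**Step 1: The instance.** Put $s=\lceil6/\alpha\rceil h$ and assume $L\ge s$. Split the clauses into $s$ groups of size at most $\lceil L/s\rceil$. Each group involves at most $w=3\lceil L/s\rceil$ variables, and $ws\le6L$.

Create a source $(j,a)$ for every group $j$ and every $\pm1$ assignment $a$ of its variables that satisfies all its clauses. If some group has no such assignment, reject the formula. Thus $K\le s2^w$.

For each variable $v$, fix a home group $j(v)$ containing it. Join $j(v)$ to every other group $j$ containing $v$ by an edge $e=(j(v),j,v)$. The resulting multigraph has degree at most $Dw$. Greedy coloring splits its edges into $2Dw$ matchings, some possibly empty. For a coefficient vector $\beta$, define

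$$B_j=\sum_a\beta_{j,a},\qquad d_e(\beta)=\sum_a\beta_{j(v),a}\,a(v)-\sum_a\beta_{j,a}\,a(v).$$

The covariate consists of a uniform type in $\{1,2,3\}$, a uniformly chosen matching $\mathcal M$, and uniform signs $x_0,(x_j),(x_e)$, all independent. With independent uniform signs $\rho$, set

$$Z_{j,a}=\mu_{j,a}(x)+\tfrac12\rho_{j,a},\qquad Y=\mu_Y(x)+\frac1{2s}\sum_{j=1}^s\rho_j.$$

The means are as follows.

| Type | $2\mu_{j,a}(x)$ | $2\mu_Y(x)$ | $2\{\beta^T\mu(x)-\beta_0-\mu_Y(x)\}$ |
|---|---|---|---|
| 1 | $x_0$ | $x_0$ | $x_0(\sum_jB_j-1)$ |
| 2 | $x_j$ | $s^{-1}\sum_jx_j$ | $\sum_jx_j(B_j-1/s)$ |
| 3 | $\pm x_e\,a(v)$ | $0$ | $\sum_{e\in\mathcal M}x_ed_e(\beta)$ |

In type 3, $e$ is the edge of $\mathcal M$ that meets $j$, and $v$ is its variable. The sign is positive exactly when $j=j(v)$. If no edge of $\mathcal M$ meets $j$, the mean is zero.

Suppose the formula has a satisfying assignment. Giving weight $1/s$ to its restriction to each group reproduces the target law exactly. Hence $\Delta_*=0$.

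**Step 2: An accurate model has nearly the right mean and enough variance.** Suppose $\beta\in\Theta$ and $\Delta(G_\beta)\le\lambda/\sqrt s$, where $\lambda\le1$ will be chosen later. Subtract $\mu_Y(x)$ from both responses and multiply by $2\sqrt s$. The target becomes $W=s^{-1/2}\sum_j\rho_j$. The model becomes $R+U$, where

$$R=2\sqrt s\,\{\beta^T\mu(x)-\mu_Y(x)\},\qquad U=\sqrt s\sum_{j,a}\beta_{j,a}\rho_{j,a}.$$

By (8),

$$\mathbb E_X\int_0^\infty|e^{itR}\phi_U(t)-\phi_W(t)|^2\,t^{-2}dt\le2\pi\lambda.\tag{10}$$

Both $\phi_U$ and $\phi_W$ are real, and $1-t^2/2\le\phi_W(t)\le1-t^2/2+t^4/8$.

For $0<t\le\min\{1,1/|R|\}$, the modulus in (10) is at least $|\phi_W(t)\sin(tR)|\ge t|R|/4$. Therefore $\mathbb E\min\{R^2,|R|\}\lesssim\lambda$, which gives $\mathbb E|R|\lesssim\sqrt\lambda$.

Next suppose $\operatorname{Var}U=1-\kappa$ with $\kappa>0$. For $0<t\le\sqrt\kappa$, the modulus in (10) is at least

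$$|\phi_U(t)|-|\phi_W(t)|\ge\kappa t^2/2-t^4/8\ge\kappa t^2/4.$$

Integrating gives $\kappa^{7/2}\lesssim\lambda$.

Each entry $S$ in the last column of the table is symmetric, so $\mathbb E|2\beta_0+S|\ge\mathbb E|S|$. Apply Khintchine's inequality to each type. With $\eta=C\lambda^{2/7}$, we obtain

$$\Big|\sum_jB_j-1\Big|\le\frac\eta{\sqrt s},\qquad \Big\|B-\frac{\mathbf 1}s\Big\|_2\le\frac\eta{\sqrt s},\qquad \mathbb E_{\mathcal M}\Big(\sum_{e\in\mathcal M}d_e(\beta)^2\Big)^{1/2}\le\frac\eta{\sqrt s},\tag{11}$$

$$\sum_{j,a}\beta_{j,a}^2\ge\frac{1-\eta}s.\tag{12}$$

We take $\lambda$ small enough that $\eta\le1$.

**Step 3: The variance forces near-integrality.** Let $p_j=\sum_a|\beta_{j,a}|$. Let $t_j=\max_a|\beta_{j,a}|$, attained at $a_j$. Since $p_j\ge B_j$ and $\sum_jp_j\le1$, the first bound in (11) gives

$$\|p-B\|_2\le\|p-B\|_1\le\eta/\sqrt s.$$

The second bound then gives $\|p\|_2\le(1+2\eta)/\sqrt s$. Moreover, $0\le t_j\le p_j$ and $\langle p,t\rangle\ge\sum\beta_{j,a}^2$. By (12),

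$$\|p-t\|_2^2\le2\|p\|_2^2-2\langle p,t\rangle\le18\eta/s.$$

Let $\beta^\circ$ give weight $1/s$ to each $(j,a_j)$ and zero to all other sources. Then

$$\sum_{j,a}|\beta_{j,a}-\beta^\circ_{j,a}|\le2\|p-t\|_1+\|B-\mathbf 1/s\|_1\le10\sqrt\eta.\tag{13}$$

**Step 4: Decoding.** Call an edge $(j(v),j,v)$ bad if $a_{j(v)}(v)\ne a_j(v)$. A bad edge has $|d_e(\beta^\circ)|=2/s$. A matching has at most $s$ edges and meets each group at most once. Hence (11) and (13) imply

$$\mathbb E_{\mathcal M}\sum_{e\in\mathcal M}|d_e(\beta^\circ)|\le\eta+10\sqrt\eta\le11\sqrt\eta.$$

There are therefore at most $11Dws\sqrt\eta\le66DL\sqrt\eta$ bad edges.

Assign to each variable $v$ the value $a_{j(v)}(v)$. Every violated clause contains the variable of a bad edge, so at most $66D^2L\sqrt\eta$ clauses are violated. Fix $\lambda=\lambda(D,\alpha)$ so that this is less than $\alpha L$, and set $c_0=\lambda/\sqrt{\lceil6/\alpha\rceil}$.

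Given an algorithm as in (b), run it on this instance, decode its output, and accept if fewer than $\alpha L$ clauses are violated. This solves the problem in Assumption 2. For fixed $h$, the total time is

$$O\big((s2^w)^h\big)\operatorname{poly}(L)=O\big(2^{\alpha L/2}\operatorname{poly}(L)\big),$$

a contradiction. ∎

### B.3 Proof of Theorem 2

For a finite sequence $U=(U_k)$ of independent random variables and a scale $a>0$, define

$$\omega_U(t)=\sum_k\big(1-|\phi_{U_k}(t)|^2\big),\qquad m_U=\sum_k\mathbb E\min\{1,\widetilde U_k^2/a^2\}.$$

We repeatedly use $|\phi|\le\exp\{-(1-|\phi|^2)/2\}$. The first lemma is Esseen's argument, written for an interval in an arbitrary position.

**Lemma 1.** *For every interval $I$ of length $1/a$,*

$$\int_Ie^{-\omega_U(t)/4}dt\lesssim\frac1{a\sqrt{1+m_U}}.$$

*Proof.* Write $m=m_U$. The claim is trivial if $m\le1$. Otherwise let $\nu$ be the sum of the laws of the $\widetilde U_k$. Then $\bar\nu(dz)=m^{-1}\min\{1,z^2/a^2\}\,\nu(dz)$ is a probability measure on $\mathbb R\setminus\{0\}$, and

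$$\omega_U(t)=\int m\max\{1,a^2/z^2\}(1-\cos tz)\,\bar\nu(dz).$$

By Jensen's inequality, it suffices to bound, for each $z\neq0$,

$$\int_I\exp\Big\{-\frac m4\max\{1,a^2/z^2\}(1-\cos tz)\Big\}dt.$$

Since $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, the integral over one period is at most $C/(\sqrt m\max\{|z|,a\})$. At most $1+|z|/(2\pi a)$ periods cover $I$. The product of these two quantities is at most $C/(a\sqrt m)$. ∎

**Lemma 2.** *Let $(U_k)$ and $(V_k)$ each be a finite sequence of independent, bounded, centered variables. Suppose every index is of one of two kinds:*

- *exact: $U_k$ and $V_k$ have the same law;*
- *light: $|U_k|,|V_k|\le a/2$, and their second and third moments agree.*

*Then*

$$\sup_y\Big|\,\mathbb E\big|\textstyle\sum_kU_k-y\big|-\mathbb E\big|\sum_kV_k-y\big|\,\Big|\lesssim\dfrac a{\sqrt{1+m_U}}.$$

*Proof.* For a light index, let $v_k$ be the common variance, and let $v$ be the sum of these variances. Such an index contributes $2v_k/a^2$ to both $m_U$ and $m_V$. Hence $m_U=m_V=:m$.

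Put $\Phi_U=\prod_k\phi_{U_k}$ and $\Phi_V=\prod_k\phi_{V_k}$. By (8), the left-hand side is at most

$$\underbrace{\int_0^{1/a}\frac{|\Phi_U-\Phi_V|}{t^2}dt}_{\textbf{Term I}}+\underbrace{\int_{1/a}^\infty\frac{|\Phi_U|+|\Phi_V|}{t^2}dt}_{\textbf{Term II}}.$$

**Term I:** Let $t\le1/a$ and let $k$ be light. Since three moments agree, Taylor's theorem gives

$$|\phi_{U_k}(t)-\phi_{V_k}(t)|\le\frac{t^4}{24}\big(\mathbb EU_k^4+\mathbb EV_k^4\big)\le\frac{a^2t^4v_k}{48}.$$

For $|u|\le1$ we have $\frac{11}{24}u^2\le1-\cos u\le\frac12u^2$. Taking $u=t\widetilde U_k$ gives

$$\tfrac{11}{12}t^2v_k\le1-|\phi_{U_k}(t)|^2\le t^2v_k,\tag{14}$$

and the same holds for $V_k$. Thus $|\phi_{U_k}(t)|$ and $|\phi_{V_k}(t)|$ are at most $e^{-t^2v_k/3}$.

Let $\Phi_0$ be the product over the exact indices. Replace the light factors one at a time. Since $t^2v_k\le1/4$,

$$|\Phi_U-\Phi_V|\le|\Phi_0|\sum_{k\text{ light}}\frac{a^2t^4v_k}{48}e^{-t^2(v-v_k)/3}\lesssim a^2t^4v\,e^{-t^2v/3}|\Phi_0|\lesssim a^2t^2e^{-t^2v/4}|\Phi_0|.$$

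The upper bound in (14) gives $e^{-t^2v/4}|\Phi_0|\le e^{-\omega_U(t)/4}$. By Lemma 1, Term I is at most $Ca/\sqrt{1+m}$.

**Term II:** We have $|\Phi_U|\le e^{-\omega_U/4}$ and $|\Phi_V|\le e^{-\omega_V/4}$. Apply Lemma 1 on each interval $[j/a,(j+1)/a]$. This bounds Term II by

$$\sum_{j\ge1}\frac{a^2}{j^2}\cdot\frac C{a\sqrt{1+m}}\lesssim\frac a{\sqrt{1+m}}.\qquad∎$$

**Proof of (6).** If all entries of $\beta$ are kept, there is nothing to prove. Otherwise fix $x$. Take either $N_k=\xi_k(x)$ for all $k\in[K]$, or $N_k=Z_k(x)-Z_k'(x)$ for all $k\in[K]$. In both cases $N_k$ is centered, $|N_k|\le2$, and $\mathbb E\widetilde N_k^2\ge2\sigma^2$.

Apply Lemma 2 with

$$U_k=\beta_kN_k,\qquad V_k=\gamma_kN_k,\qquad a=4\tau,$$

where the randomness of $V_k$ includes that of $\gamma_k$. Indices with $|\beta_k|\ge\tau$ are exact, and the others are light by (5). Since $\widetilde N_k^2\le16$, equation (4) yields

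$$m_U\ge\sum_k\min\{1,\beta_k^2/\tau^2\}\,\frac{\mathbb E\widetilde N_k^2}{16}\ge\frac{h\sigma^2}8.$$

As $\tau\le1/h$, the bound in Lemma 2 is at most $Cr(h,\sigma)$. The first choice of $N_k$, evaluated at $y-b^T\mu(x)$, controls the first term of (3). The second choice, evaluated at $0$, controls the second term.

**Proof of (7).** Integrating (6) gives

$$\mathbb E_\gamma\Delta(G_{b,\gamma})\le\Delta(G_{b,\beta})+Cr(h,\sigma).$$

By Chernoff's bound, $\|\gamma\|_0\le3h$ with probability at least $1-e^{-h}$. On this event $\|\gamma\|_1\le4$, since every altered entry has size at most $1/h$. Because $\Delta\ge0$ and $\Delta(G_{b,\beta})\le6$, some realization in the event satisfies

$$\Delta(G_{b,\gamma})\le\frac{\Delta(G_{b,\beta})+Cr(h,\sigma)}{1-e^{-h}}\le\Delta(G_{b,\beta})+C\{r(h,\sigma)+e^{-h}\}.$$

Round its entries toward zero to multiples of $h^{-3}$. The result lies in $\Gamma_h$ and moves by at most $3h^{-2}$ in $\ell_1$. By (3), the error $\Delta$ changes by at most $6h^{-2}$. Both $e^{-h}$ and $h^{-2}$ are $O(r(h,\sigma))$, which proves (7). ∎

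### B.4 Proof of Theorem 3

We have $|\Gamma_h|\le(9h^3K)^{3h}=K^{O(h)}$. Each linear program has size polynomial in $n$ and $K$. Rounding its data to precision $h^{-2}$ changes the objective by only $O(h^{-2})$, so finite precision suffices. This gives the running time.

If $\bar Z^{(i)}$ were replaced by $\mu(X_i)$, then $\widehat{\mathcal C}(b,\gamma)$ would be unbiased for $\mathcal C(G_{b,\gamma})$. Hence, on $\Theta\times\Gamma_h$,

$$\big|\mathbb E\widehat{\mathcal C}(b,\gamma)-\mathcal C(G_{b,\gamma})\big|\le\mathbb E\big|(b-\gamma)^T\{\bar Z^{(1)}-\mu(X_1)\}\big|\le5h^{-3/2}.$$

Apply (9) to the first term of $\widehat{\mathcal C}$, with $\vartheta=(b,\gamma)$ and $W_i=(\bar Z^{(i)},Z^{(i)}-\bar Z^{(i)})$. Apply it again to the second term, with response zero. With probability at least $1-\delta$,

$$\sup_{\Theta\times\Gamma_h}\big|\widehat{\mathcal C}(b,\gamma)-\mathcal C(G_{b,\gamma})\big|\lesssim h^{-3/2}+\sqrt{\frac{\log(K/\delta)}n}.$$

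The error $\Delta(\widehat G)$ exceeds $\min_{\Theta\times\Gamma_h}\Delta(G_{b,\gamma})$ by at most twice this supremum. By (7), that minimum is at most $\Delta_{**}+Cr(h,\sigma)$. Finally, $h^{-3/2}\le\sqrt2\,r(h,\sigma)$. ∎

### B.5 Proof of Theorem 4

We build sources whose sum favors either the even or the odd points of a lattice, according to a hidden parity of the covariates.

**Step 1: The sources.** Let $m_0\ge16$ be a large absolute integer. Put $s=m_0h$ and $q=\lfloor(K-1)/s\rfloor$. Let $m$ be an integer, chosen later, with

$$\max\{m_0,\sigma^2s\}\le m\le s.$$

For $\lambda\in[-1,1]$, define a law on $\{-2,\dots,2\}$ by

$$P_\lambda(z)=\frac1{16}\binom4{z+2}\{1+\lambda(-1)^z\}.$$

It has mean $0$, variance $1$, and characteristic function $u+\lambda\bar u$, where

$$u(t)=\cos^4(t/2),\qquad \bar u(t)=u(t+\pi)=\sin^4(t/2).$$

Let $P_\circ$ put mass $\sigma^2/2$ on each of $\pm2$ and the remaining mass on $0$. Its characteristic function $\psi$ has period $\pi$.

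The covariate consists of a uniform $m$-subset $A\subseteq[s]$ and independent uniform signs $x_{j,i}$ for $(j,i)\in[s]\times[q]$. Source $(j,i)$ satisfies

$$2Z_{j,i}\sim P_{x_{j,i}}\ \text{ if }j\in A,\qquad 2Z_{j,i}\sim P_\circ\ \text{ if }j\notin A.$$

Every remaining source satisfies $2Z\sim P_{1/2}$. There is at least one such source, which we call $\star$. All source means are zero, and all source variances are at least $\sigma^2$.

**Step 2: The targets.** Let $Q$ be the convolution of $m+1$ copies of $P_0$ and $s-m$ copies of $P_\circ$. For $\theta\in[q]^s$, put

$$\chi_\theta(x)=\prod_{j\in A}x_{j,\theta_j}.$$

With $\ell=2(s+1)$, define the target indexed by $\theta$ through

$$\mathbb P_\theta(\ell Y=z\mid x)=Q(z)\big\{1+\tfrac12\chi_\theta(x)(-1)^z\big\}.\tag{15}$$

This is a probability law because $u(\pi)=0$, and it has $|Y|\le1$. Its characteristic function is

$$\psi^{s-m}\big(u^{m+1}+\tfrac12\chi_\theta\bar u^{m+1}\big).$$

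The sign $(-1)^{\ell Y}$ equals $\chi_\theta(X)$ with probability $3/4$, so the data are noisy parity examples. Let $\mathbb P_0$ be the reference law under which $\ell Y\sim Q$ independently of $X$.

**Step 3: The transfer bias is small.** Give weight $1/(s+1)$ to $\star$ and to each $(j,\theta_j)$. This vector $\beta$ lies in $\Theta$, and $\ell\beta^TZ$ has characteristic function

$$\psi^{s-m}\big(u+\tfrac12\bar u\big)\prod_{j\in A}(u+x_{j,\theta_j}\bar u).$$

When the product is expanded, its two extreme terms give the characteristic function of (15). The other terms have total modulus at most

$$(u+\bar u)^{m+1}-\max\{u,\bar u\}^{m+1}\le(m+1)\min\{u,\bar u\}(u+\bar u)^m\le\frac{m+1}4\sin^4t\;e^{-\frac m2\sin^2t}.$$

Here we used $u+\bar u=1-\frac12\sin^2t$, $16u\bar u=\sin^4t$, and $\max\{u,\bar u\}\ge\frac14$. By (8) and the identity $\sum_{j\in\mathbb Z}(t+\pi j)^{-2}=\sin^{-2}t$,

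$$\Delta_*\lesssim\frac{m^2}{\ell}\int_{-\pi/2}^{\pi/2}\sin^6t\;e^{-m\sin^2t}\,dt\lesssim\frac1{s\,m^{3/2}}.\tag{16}$$

**Step 4: An accurate model predicts the parity.** The conditional distribution function of $Y$ under (15) is $F_0+\chi_\theta(x)H$, where $F_0$ is its distribution function under $\mathbb P_0$ and

$$H(y)=\tfrac12\sum_{z\le\ell y}(-1)^zQ(z).$$

The function $H$ has compact support, is constant between multiples of $1/\ell$, and has jumps of size $Q(z)/2$. Using $(a-b)^2\le2a^2+2b^2$ at each jump,

$$\kappa:=\int H^2\ge\frac1{16\ell}\sum_zQ(z)^2.$$

The variance of $Q$ is $m+1+4\sigma^2(s-m)\le6m$. By Chebyshev's inequality, $Q$ puts mass at least $3/4$ on $O(\sqrt m)$ integers. The Cauchy–Schwarz inequality then gives

$$\kappa\ge\frac c{s\sqrt m}.\tag{17}$$

The constants in (16) and (17) do not depend on $m_0$. We can therefore fix $m_0$ so that $\Delta_*\le\kappa/4$.

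For any conditional model $G$, let $f_G(x)$ be $\kappa^{-1}\int\{G(y|x)-F_0(y)\}H(y)\,dy$, clipped to $[-1,1]$. Projecting onto $H$ shows that, under $\mathbb P_\theta$,

$$\Delta(G)\ge\kappa\,\mathbb E(f_G-\chi_\theta)^2\ge\kappa\,(1-2\,\mathbb E[f_G\chi_\theta]).$$

Consequently,

$$\mathbb E[f_G\chi_\theta]\le\tfrac14\quad\Longrightarrow\quad\Delta(G)-\Delta_*\ge\kappa/4.\tag{18}$$

**Step 5: Proof of (b).** Take $m=\max\{m_0,\lceil\sigma^2s\rceil\}$ and any $\theta$. Let $G=G_{b,\gamma}$ with $\|\gamma\|_0\le3h$. All source means vanish, so $G$ depends only on $A$ and on the signs indexed by the support of $\gamma$.

It follows that $\mathbb E[f_G\chi_\theta\mid A]=0$ unless $\gamma_{j,\theta_j}\ne0$ for every $j\in A$. That event has probability at most $(3h/s)^m\le\frac14$. Now (17) and (18) give (b).

**Step 6: Proof of (a).** Take

$$m=\min\Big\{s,\ \max\big\{m_0,\lceil\sigma^2s\rceil,\lceil\log_2(2/\zeta^2)\rceil\big\}\Big\}\lesssim\min\{h,\log(1/\zeta)+h\sigma^2\}.$$

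Greedily choose a code $\mathcal T\subseteq[q]^s$ whose distinct words agree in at most $s/2$ positions. Each chosen word excludes at most $2^sq^{s/2}$ words. The condition $K\ge Ch^2$ ensures $q/4\ge\sqrt K$, so

$$|\mathcal T|\ge(q/4)^{s/2}\ge K^{4h}.$$

For distinct $\theta,\theta'\in\mathcal T$,

$$\mathbb E[\chi_\theta\chi_{\theta'}]=\mathbb P\big(A\subseteq\{j:\theta_j=\theta_j'\}\big)\le\zeta^2/2.$$

Indeed, this probability is zero if $m=s$ and is at most $2^{-m}$ otherwise.

Fix $f$ with $|f|\le1$, and suppose $N\ge1$ codewords satisfy $|\mathbb E[f\chi_\theta]|>\zeta$. Sum their functions $\chi_\theta$ with the corresponding signs and apply the Cauchy–Schwarz inequality. This gives $N^2\zeta^2\le N+N^2\zeta^2/2$, so

$$N\le2/\zeta^2\le2K^{2h}.\tag{19}$$

For a query $\varphi$, equation (15) gives

$$\mathbb E_\theta\varphi-\mathbb E_0\varphi=\mathbb E[f\chi_\theta],\qquad f(x)=\tfrac12\sum_z(-1)^zQ(z)\varphi(x,z/\ell).$$

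Hence $\mathbb E_0\varphi$ is a valid answer for all but $2K^{2h}$ codewords.

Fix the algorithm's random choices and answer every query by $\mathbb E_0\varphi$. Let $G$ be its output. Apply (19) to each query and to $f_G$. Apart from at most

$$2K^{2h}(K^h+1)\le|\mathcal T|/4$$

codewords, all answers are valid and $\mathbb E[f_G\chi_\theta]\le\zeta\le\frac14$.

Averaging over the random choices, some $\theta$ has this property with probability at least $3/4$. For that target, answer by $\mathbb E_0\varphi$ whenever this is valid, and by the true expectation otherwise. Equations (17) and (18) complete the proof. ∎
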